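# RELAY: The Quantized Speedup of Parallel Generative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative optimization improves a program by alternating LLM revisions with noisy evaluations. POLCA (Ren et al., 2026) measures running time in *evaluation steps*, each a batch of parallel metric calls. Under its strict-improvement assumption, we determine the minimax number of steps at every batch width, up to absolute constants. The speedup is linear up to a critical width, passes through a $\log^*$ regime caused by noise, and is logarithmic afterwards. When improvements are rare, we also find the leading constant outside narrow transition windows. The optimal number of improvements per step is then quantized: it takes the values $k+1/r$ for integers $k\ge0$ and $r\ge1$. We attain these speeds with RELAY, a search that passes an unfinished selection from one generation of programs to the next. The matching lower bounds allow the search to revise programs that it has never evaluated.

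## 1 Introduction

Prompts, agents and kernels are increasingly tuned by a loop in which an LLM revises a candidate and an evaluator scores it. Evaluation is slow and noisy, so implementations run many evaluations at once. Ren et al. (2026) accordingly report the performance of POLCA per evaluation step. They observe that batching saves time but reaches less depth for the same number of metric calls, and they describe this trade-off as inherent. Their analysis covers only one selected program per iteration.

We ask what the trade-off is: **how fast can generative optimization run with $w$ parallel evaluators?**

Two dependencies limit the speed. A good program appears only after a long line of successful revisions, and recognizing each success takes several rounds of noisy screening. The second difficulty is understood for a fixed set of candidates (Agarwal et al., 2017). Here the two interact, because a search can *speculate*: it can revise candidates whose quality is unknown, and the scores of their descendants also carry information about them.

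In this work, we solve the combined problem. As an example, suppose that a revision succeeds with a small probability $\delta$ and that one comparison costs about $s$ metric calls. At width $s\delta^{-2}\sqrt{\log(1/\delta)}$, one can verify a single revision in one step, or a pair of revisions in two steps. Both schemes make one improvement per step. We show that the optimal speed is $3/2$.

The lower bounds rest on a reduction to a single revision. We view the metric calls as a flow through the tree of revisions and bound how much extra flow one success can attract. The flow then behaves like a random walk with negative drift, however the search speculates.

## 2 Problem Setup

**Programs and Oracles.** Each program $\theta$ has a $\sigma^2$-sub-Gaussian score distribution with mean $\mu(\theta)\in[0,B]$, where $\sigma>0$. This distribution is fixed when the program is created and is hidden from the search. A *metric call* returns an independent score. A *proposal call* on $\theta$ creates a new program, a *child* of $\theta$. A program is *near-optimal* if $\mu(\theta)>B-\gamma$. We use the assumption of Ren et al., writing $\delta$ for their $\delta_0$.

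**Assumption 1 (Strict improvement).** If $\theta$ is not near-optimal, then conditionally on the entire past, a new child $\theta'$ satisfies $\mu(\theta')>\mu(\theta)+\gamma$ with probability at least $\delta$.

The optimizer is otherwise arbitrary and may depend on the history. The assumption does not tie embeddings or text feedback to $\mu$, so in our model the search sees only program names and scores.

**Parallel Search.** A search of *width* $w$ starts from a program $\theta_0$ and knows $B,\gamma,\delta,\sigma$. In each *step*, it makes any finite number of proposal calls, possibly on unevaluated programs. It then submits at most $w$ metric calls and receives their results together. After $R$ steps, it may make further proposal calls and then outputs a program. Let $R^*(w)$ be the least $R$ for which some search outputs a near-optimal program with probability at least $2/3$ on every instance.

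**Notation.** We assume $\delta\le1/4$ and $B\ge10\gamma$, and put
$$N=\lceil B/\gamma\rceil-1,\qquad s=\sigma^2/\gamma^2 .$$
Logarithms are natural, and $\log^{(i)}$ and $\exp^{(i)}$ denote $i$-fold iterates. For $u\ge1$, let $\log^*_u x=\min\{i\ge0:\log^{(i)}x\le u\}$, so that $\log^*=\log^*_1$. Constants $c,C$ are absolute unless a subscript shows a dependence.

## 3 Algorithm

RELAY has a lookahead $k\in\{0,1,\dots\}$, a screening intensity $z\ge1$ and an accuracy parameter $\kappa\ge4$. Set $\eta=\kappa^{-4}$ and
$$K=K_0=\lceil\delta^{-1}\log(1/\eta)\rceil,\qquad K'=\lceil\delta^{1-k}\log(1/\eta)\rceil,\qquad K_i=\Big\lceil\frac{K}{8^i\exp^{(i)}(z)}\Big\rceil\quad(i\ge1).$$
Let $r$ be the first $i\ge1$ with $K_i=1$, and let $d=rk+1$. Define
$$\Delta_i=\frac{2^{-i-1}}{\kappa},\qquad \nu_i(x)=\Big\lceil\frac{4s}{\Delta_i^2}\log\frac{x}{\eta^i}\Big\rceil,\qquad J=\Big\lceil\Big(2+\frac{N}{d-1/\kappa}\Big)\frac{\log\kappa}{\log(\kappa/2)}\Big\rceil .$$

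**Algorithm 1 (RELAY).** Start with the incumbent $\theta=\theta_0$. Run the following phase $J$ times, and output $\theta$.

1. Let the *pool* consist of $K$ new children of $\theta$.
2. For stages $i=1,\dots,r$:
   - **Grow.** If $k=0$, the pool is the only *family*. If $k\ge1$, grow $iK'$ chains of $k-1$ successive proposals from each pool member. Call the pool members and chain programs *stems*, and let $M_i$ be their number. Then give each stem $iK$ new children. A stem and these children form a family.
   - **Evaluate.** In one batch, score every member of every family $n_i=\nu_i(2iK/K_i)$ times. Separately, score every stem $\nu_i(M_i)$ times. If $i=r$, also score $\theta$ a total of $n_r$ times.
   - **Select.** If $k\ge1$, choose the family whose stem has the highest separate average. The new pool consists of the $K_i$ members of the family with the highest averages in this stage.
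3. Replace $\theta$ by the remaining pool member if its average exceeds that of $\theta$ by at least $\gamma/4$.

A batch larger than $w$ is split over several steps.

**Shrinking the Pool.** A smaller pool leaves more scores per candidate, which makes the next reduction factor exponentially larger. For $k=0$, this is the tower schedule of Agarwal et al. (2017) and Jin et al. (2019).

**Relaying the Selection.** For $k\ge1$, the stems are few enough to be scored accurately, so all remaining uncertainty lies within one family. Each stage advances $k$ generations and hands a smaller pool to the next stage. The tower schedule thus continues although the candidates change. After $r$ stages the pool is a single program, and refilling it gains one more generation.

## 4 Theoretical Analysis

Our first result covers every width.

**Theorem 1.** Let $u=\max\{1,w\delta/s\}$ and
$$\rho=\frac{1+s}{w\delta}+\log^*_u\frac1\delta+\frac{\log(1/\delta)}{\log\big(1/\delta+w/(1+s)\big)} .$$
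Then
$$c\,(1+N\rho)\le R^*(w)\le C\,(1+N\rho).$$
Moreover, there is an instance with Gaussian noise and a memoryless optimizer on which every search with at most $cN\rho$ steps succeeds with probability at most $10\cdot0.7^N$.

All proofs are in Appendix A. The first term of $\rho$ is work divided by width. The second is the delay of screening. For $s\ge1$, at the critical width $w=\lceil s/\delta\rceil$, it makes the time $\Theta(N\log^*(1/\delta))$ although the work alone would fit into $O(N)$ steps. The third term shows that speculation yields only a logarithmic speedup.

Our second result gives the leading constant. Consider any sequence of problems with $\delta\to0$, $N\to\infty$ and $s\ge1$. Write $L_i=\log^{(i)}(1/\delta)$, so that $L_0=1/\delta$, and write $a\ll b$ for $a/b\to0$. In Theorem 2 and Corollary 3, we consider only searches whose programs are at most $2^N$ revisions from $\theta_0$. Any other search makes exponentially many sequential LLM calls.

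**Theorem 2 (Quantized speed).** Fix integers $k\ge0$ and $r\ge1$. If
$$L_r\ll \frac{w\,\delta^{k+1}}{s}\ll L_{r-1},\qquad\text{then}\qquad \frac{N}{R^*(w)}\longrightarrow k+\frac1r .$$

Some of the plateaus are listed below.

| Range of $w/s$ | Improvements per step |
|---|---|
| $L_3/\delta$ to $L_2/\delta$ | $1/3$ |
| $L_2/\delta$ to $L_1/\delta$ | $1/2$ |
| $L_1/\delta$ to $1/\delta^2$ | $1$ |
| $L_3/\delta^2$ to $L_2/\delta^2$ | $4/3$ |
| $L_2/\delta^2$ to $L_1/\delta^2$ | $3/2$ |
| $L_1/\delta^2$ to $1/\delta^3$ | $2$ |

This also determines the trade-off between time and total computation.

**Corollary 3.** Fix $\alpha$ with $k+\frac1{r+1}<\alpha<k+\frac1r$. With batches of arbitrary, adaptively chosen sizes, the smallest budget of metric calls that allows success with probability $2/3$ within $N/\alpha$ steps is
$$\Theta_\alpha\Big(\frac{Ns}{\delta^{k+1}}\,\log^{(r)}\frac1\delta\Big).$$

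Some optimizers can revise a program only after it has been evaluated. Our hard instance then requires at least $N$ steps, while RELAY with $k=0$ still applies after one initial evaluation. In that model, Theorem 1 holds with the third term of $\rho$ replaced by $1$, and Theorem 2 holds for $k=0$.

## 5 Related Work

**Generative Optimization.** Ren et al. (2026) bound the sequential cost of POLCA, obtaining $B/(\gamma\delta)$ expected iterations without noise. Fackeldey and Schütte (2026) study hitting times and the evaluation cost of noise in closed-loop generative selection. Zhang et al. (2026) parallelize proposals in GEPA and model the speedup assuming an unchanged acceptance rate. We know of no earlier minimax characterization of parallel time under Assumption 1.

**Limited Adaptivity.** The closest work is Agarwal et al. (2017), who show that finding the best of $n$ coins with optimal sample complexity takes $\Theta(\log^*n)$ rounds. Goyal and Saks (2010) prove a related trade-off for noisy decision trees, and Jin et al. (2019) treat approximate selection. These problems have a fixed set of inputs, so their lower bounds do not exclude overlapping the work of successive generations. Theorem 2 shows that overlap gains nothing to leading order for $k=0$, and strictly improves on separate blocks for $k\ge1$ and $r\ge2$.

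**Parallel and Tree Search.** Badkobeh et al. (2014) prove limits on parallel speedup for noiseless evolutionary search. Karp and Pearl (1983) and Pemantle (2009) study search in random trees with exactly observed values. Our exponential potential adapts the first-moment method for branching random walks, and our ratio of discounted call counts resembles the index of Gittins (1979). Letting later phases repair earlier errors follows Feige et al. (1994).

## 6 Conclusion

We characterized the parallel time of generative optimization under strict improvement. The speedup is linear until the width approaches $(1+s)/\delta$. Beyond that point, when improvements are rare, the optimal speed rises through the plateaus $k+1/r$.

**Limitations.** The bounds are worst-case, and informative embeddings or feedback may permit faster search. RELAY needs to know the problem parameters, and we do not charge for proposal latency. Theorem 2 does not describe the transitions between plateaus, and plateaus with large $r$ separate only for extremely small $\delta$. We report no experiments.

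## References

- Agarwal, Agarwal, Assadi, Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
- Badkobeh, Lehre, Sudholt. Unbiased black-box complexity of parallel search. PPSN, 2014.
- Fackeldey, Schütte. Closed-loop generative selection: convergence, memory, and noisy oracles. arXiv:2607.22211, 2026.
- Feige, Raghavan, Peleg, Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- Gittins. Bandit processes and dynamic allocation indices. JRSS B, 1979.
- Goyal, Saks. Rounds vs. queries tradeoff in noisy computation. Theory of Computing, 2010.
- Jin, Shi, Xiao, Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.
- Karp, Pearl. Searching for an optimal path in a tree with random costs. Artificial Intelligence, 1983.
- Pemantle. Search cost for a nearly optimal path in a binary tree. Ann. Appl. Probab., 2009.
- Ren, Nie, Xie, Cheng. POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769, 2026.
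- Zhang et al. Batching the reflective optimization loop: parallel proposals make GEPA faster and better. arXiv:2610.36774, 2026.

## Appendix A: Full Proof of Section 4

### A.1 The Guarantee of RELAY

**Lemma 4.** RELAY succeeds with probability at least $1-5/(4\kappa)>2/3$. Each phase uses $r$ batches and at most $C_\kappa(k+1)^2\delta^{-k-1}(1+sz)$ metric calls.

*Proof.* Rescale so that $\gamma=1$. The *deficit* of a program is $B-1-\mu$, and the deficit of a set is the minimum over its members. Near-optimality means negative deficit, and $\theta_0$ has deficit at most $N$.

The difference of two independent averages of $n$ scores deviates by at least $x$ in a given direction with probability at most $e^{-nx^2/(4s)}$. Suppose that we keep the best $m'$ of at most $m$ programs after $\nu_i(m/m')$ scores each. The deficit rises by more than $\Delta_i$ only if $m'$ programs that are $\Delta_i$-worse than the best one score at least as well as it does. By Markov's inequality, this has probability at most $\eta^i$.

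**One phase.** Let $F_l(x)=\min\{x,\max(x-l,0)\}$. These maps are nondecreasing and 1-Lipschitz, and $F_l\circ F_m=F_{l+m}$. With probability at least $\delta^l$, a chain of $l$ proposals, together with its starting program of deficit $x$, has deficit at most $F_l(x)$.

Suppose that the incumbent has deficit $D\ge0$. The first pool has deficit at most $D-1$, except with probability $\eta$. For $k\ge1$, stage $i$ changes our bound on the deficit by four operations, each failing with probability at most $\eta^i$:

- growing the stems applies $F_{k-1}$;
- choosing a stem adds $\Delta_i$;
- passing to its family applies $F_1$;
- trimming the family adds $\Delta_i$.

The last two estimates hold for the *chosen* family because all stems are created first, and the choice uses only their separate scores. For $k=0$, only trimming occurs. Outside these failures, the final pool member has deficit at most
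$$\min\{D-1,\max(D-d,0)\}+1/\kappa. \tag{1}$$
In particular, its mean exceeds that of $\theta$ by at least $3/4$.

The last family has at most $2rK$ members, and $\Delta_r\le1/4$. For $x\ge0$, the probability that some member's observed advantage over $\theta$ errs by at least $1/4+x$ in a given direction is therefore at most
$$2rK\,\big(\eta^r/(2rK)\big)^{(1+4x)^2}\le\eta^{1+x}.$$
This has two consequences. First, if $D\ge0$, the new incumbent satisfies (1) except with probability $2\eta+4\sum_{i\ge1}\eta^i\le7\eta$. Second, from any incumbent, the decrease $\ell$ of its mean satisfies $\mathbb P(\ell>x)\le\eta^{1+x}$ for all $x\ge0$.

**Many phases.** Let $Y=0$ if $D<0$, and otherwise let $Y=1+\lceil(D-1/\kappa)_+/(d-1/\kappa)\rceil$. A phase satisfying (1) lowers $Y$ by at least one. A phase raises $Y$ only if $\ell>0$, and then by at most $2+2\ell$. Integrating the tail bound gives $\mathbb E[\kappa^{2+2\ell};\ell>0]\le2\kappa^{-2}$. Hence $V=\kappa^Y\mathbf 1\{Y>0\}$ satisfies
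$$\mathbb E[V_{\rm new}\mid\text{past}]\le(\kappa^{-1}+7\kappa^{-4}+2\kappa^{-2})V+2\kappa^{-2}\le\frac2\kappa V+2\kappa^{-2}.$$
After $J$ phases, $\mathbb EV\le1+4\kappa^{-2}\le5/4$. Thus $\mathbb P(Y>0)\le5/(4\kappa)$.

**Cost.** Write $z_i=\exp^{(i)}(z)$. Since $K/K_i\le8^iz_i$, we have $n_i\le1+C_\kappa s4^i(z_{i-1}+i)$. For $2\le i\le r$, we have $K_{i-1}\le2K/(8^{i-1}z_{i-1})$. Therefore
$$\sum_{i\le r}i^2K_{i-1}n_i\le C_\kappa K(1+sz),$$
which settles $k=0$. For $k\ge1$, we have $M_i\le ikK'K_{i-1}$ and $\nu_i(M_i)\le C_\kappa ikKn_i$. Stage $i$ thus costs at most $C_\kappa k^2KK'\,i^2K_{i-1}n_i$. Summing and using $KK'\le C_\kappa\delta^{-k}$ completes the proof. ∎

### A.2 The Hard Instance and the Technical Lemma

Programs are the nodes of a rooted tree in which each node has countably many children. A proposal call returns the next unused child. Write $v^-$ for the parent of $v$, and $x\succeq v$ if $x$ is $v$ or a descendant of $v$.

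Each non-root node has an independent hidden sign $X_v$, equal to $+1$ with probability $\delta$ and to $-1$ otherwise. Define heights by $h(\theta_0)=0$ and
$$h(v)=\min\{N,\max\{0,h(v^-)+X_v\}\}.$$
Scores are Gaussian with mean $Bh(v)/N$ and variance $\sigma^2$. Since $\gamma<B/N\le2\gamma$, Assumption 1 holds, and the near-optimal programs are those of height $N$.

On this instance we may assume that the search is deterministic. We extend it by placing $w$ calls on its output in every step after $R$.

Fix $v$ and condition on all other signs. Write $\mathbb P^\pm$ and $\mathbb E^\pm$ for the cases $X_v=\pm1$. Flipping $X_v$ changes only heights in the subtree of $v$, each by at most $2$. Let $e_t$ count the calls in step $t$ whose mean depends on $X_v$, and let $\Lambda_t$ be the likelihood ratio $d\mathbb P^+/d\mathbb P^-$ of the first $t$ steps. Given the past, under $\mathbb P^\pm$,
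$$\log(\Lambda_t/\Lambda_{t-1})\sim\mathcal N(\pm I_t,2I_t),\qquad I_t\le8e_t/s.$$
A quantity indexed by $t$ is *predictable* if it is determined by the other signs and the scores before step $t$. Every predictable $f_t\ge0$ satisfies
$$\mathbb E^+[f_t;\Lambda_{t-1}\le a]\le a\,\mathbb E^-f_t. \tag{2}$$

Let $\tau(a)=\min\{t:\Lambda_t>a\}$. Call $a_0,\dots,a_g$ *admissible* if $a_0=1.2$ and $\log(a_{i+1}/a_i)\ge1$, and put
$$\Sigma_g=\sum_{i<g}\frac{a_i}{\log(a_{i+1}/a_i)} .$$

**Lemma 5 (Cost of recognizing a success).** Let $b_1\ge b_2\ge\dots\ge0$ be bounded and predictable, with $b_\infty=0$, and let $Z=\sum_tb_te_t$. For admissible thresholds,
$$\mathbb E^+b_{\tau(a_0)}\le\frac{C}{1+s}\mathbb E^-Z,\qquad \mathbb E^+\sum_{i<g}\sum_tb_t\mathbf 1\{\Lambda_{t-1}\le a_i,\ \Lambda_t>a_{i+1}\}\le\frac{64\,\Sigma_g}{s}\mathbb E^-Z .$$

*Proof.* Let $\phi_t=(\sqrt{\Lambda_t}-1)^2$ and $\tau=\tau(a_0)$. Since $e_t$ is an integer,
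$$\mathbb E^-[\phi_t-\phi_{t-1}\mid\text{past}]=2\sqrt{\Lambda_{t-1}}\,(1-e^{-I_t/4})\le\frac{6\sqrt{\Lambda_{t-1}}\,e_t}{1+s}.$$
Because $b$ is nonincreasing and $\phi_0=0$, we have $b_{\tau\wedge n}\phi_{\tau\wedge n}\le\sum_{t\le\tau\wedge n}b_t(\phi_t-\phi_{t-1})$. Also $\Lambda_\tau\le C\phi_\tau$. Hence
$$\mathbb E^+[b_\tau;\tau\le n]=\mathbb E^-[b_\tau\Lambda_\tau;\tau\le n]\le \frac{C}{1+s}\mathbb E^-Z,$$
and letting $n\to\infty$ proves the first claim.

A variable with law $\mathcal N(I,2I)$ exceeds $x\ge1$ with probability at most $8I/x$. This is trivial if $I>x/2$ and follows from Chebyshev's inequality otherwise. Taking $x=\log(a_{i+1}/a_i)$ and applying (2) to $b_te_t$ proves the second claim. ∎

### A.3 Proof of Theorem 1

**Lemma 6 (Discounted flow).** There is an absolute constant $C_0$ with the following property. Let $\beta\in(0,1)$, let $a_0,\dots,a_g$ be admissible, and suppose that
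$$\frac53\delta a_g+C_0\frac{\beta w\delta}{1-\beta}\Big(\frac{\beta^g}{1+s}+\frac{\Sigma_g}{s}\Big)\le q<1. \tag{3}$$
Then every $R$-step search of width $w$ succeeds with probability at most $10\beta^{-R}q^N$.

*Proof.* By truncation and a limit, we may assume that the number of proposal calls is bounded. All sums below are then absolutely integrable.

Give each call in step $t$ the weight $b_t=(1-\beta)\beta^{t-1}/w$. The calls after step $t$ have total weight at most $\beta^t$, and the output receives at least $\beta^R$.

Call $v$ a *floor node* if $h(v^-)=0$ and $X_v=-1$. For $x\succeq v$, let $f(v,x)$ count the floor nodes on the path from $v$ to $x$, excluding $v$. Define the flow
$$m(v)=\sum_{\text{calls }(t,x):\ x\succeq v}b_t\,0.9^{f(v,x)} .$$

**Flow through one node.** Compare the two values of $X_v$ along a path descending from $v$. The gap between the two heights starts at no more than $2$ and never increases. It drops by one at a node that is a floor node only for $X_v=-1$. It is zero at a node that is a floor node for $X_v=+1$. In the obvious notation, it follows that $f^-\le f^++2$, and that $f^-\le1$ for every call whose mean depends on $X_v$. In particular, $Z\le m(v)/0.9$ under $\mathbb P^-$.

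Splitting the calls at $\tau(a_g)$ and using (2) gives
$$\mathbb E^+m(v)\le0.9^{-2}a_g\,\mathbb E^-m(v)+\frac{\beta w}{1-\beta}\,\mathbb E^+b_{\tau(a_g)} .$$
Suppose that $\tau(a_g)<\infty$. If $\tau(a_0),\dots,\tau(a_g)$ are distinct, then $b_{\tau(a_g)}\le\beta^gb_{\tau(a_0)}$. Otherwise, some step $t\le\tau(a_g)$ jumps from at most $a_i$ to above $a_{i+1}$, and $b_{\tau(a_g)}\le b_t$. Lemma 5, condition (3) and the inequality $0.9^{-2}/(1-\delta)\le5/3$ now yield
$$\delta\,\mathbb E^+m(v)\le q(1-\delta)\,\mathbb E^-m(v). \tag{4}$$

**Summing over the tree.** Fix $x$, and telescope $0.9^{f(v,x)}(q^{-h(v)}-1)$ along the path from the root to $x$. At a non-floor node, the increment is at most $0.9^{f(v,x)}q^{-h(v^-)}(q^{-X_v}-1)$. At a floor node, the increment is zero, which exceeds that expression by $(1-q)0.9^{f(v,x)}$. Distinct floor nodes have distinct values of $f(v,x)$, so
$$q^{-h(x)}-1\le10(1-q)+\sum_{v\ne\theta_0,\ x\succeq v}0.9^{f(v,x)}q^{-h(v^-)}(q^{-X_v}-1).$$
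Sum this over the weighted calls. Given the other signs, the expected contribution of $v$ is
$$q^{-h(v^-)}(1-q)\big[\delta q^{-1}\mathbb E^+m(v)-(1-\delta)\mathbb E^-m(v)\big],$$
which is nonpositive by (4). Thus $\mathbb P(\text{success})\,\beta^R(q^{-N}-1)\le10(1-q)$, and the lemma follows. ∎

**Lower bound.** It suffices to satisfy (3) with $q\le0.6$ and $\log(1/q)/\log(1/\beta)\ge c\rho$. Indeed, $R\le cN\rho/4$ then gives success probability at most $10q^{3N/4}\le10\cdot0.7^N$, which is below $2/3$ since $N\ge9$. We treat each term of $\rho$ separately.

*First term.* Take $g=0$, $q=0.6$ and $\frac\beta{1-\beta}=\frac{1+s}{10C_0w\delta}$. Then (3) holds, and $\log(1/\beta)\le10C_0w\delta/(1+s)$.

*Third term.* Take $g=0$, $q=2.4\delta$ and $\frac\beta{1-\beta}=\frac{0.4(1+s)}{C_0w}$. Then (3) holds. Also $\log(1/q)\ge\frac13\log(1/\delta)$ and $\log(1/\beta)\le C\log(1/\delta+w/(1+s))$.

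*Second term.* Let $\lambda=\log^*_u(1/\delta)$. If $\lambda\ge1$, then $w/s<\delta^{-2}$, so the third term is at least $1/3$. We may therefore assume that $\lambda$ exceeds a large absolute constant. Put
$$U=\max\{u,\lambda\},\qquad g=\lfloor\lambda/4\rfloor,\qquad a_i=\exp^{(2i)}(U)\ \ (i\ge1),\qquad\beta=U^{-4/g}.$$
Then $\Sigma_g\le3e^{-U}$ and $\beta/(1-\beta)\le U$. Since $\log^*_U(1/\delta)\ge\lambda-\log^*\lambda\ge2g+2$, we have $1/\delta>e^{a_g}$, and hence $\delta a_g\le e^{-U}$. The left side of (3) is at most
$$2e^{-U}+C_0U^2(U^{-4}+3e^{-U})\le1/U .$$
With $q=1/U$, we obtain $\log(1/q)/\log(1/\beta)=g/4\ge c\lambda$.

Finally, $R^*(w)$ is a positive integer, so $R^*(w)\ge c(1+N\rho)$.

**Upper bound.** Apply Lemma 4 with $\kappa=4$.

If $w/(1+s)<\delta^{-2}$, take $k=0$ and $z=u$. Since $\log K\le1/\delta$, we have $r\le1+\lambda$. Each of the $O(N)$ phases takes at most $r+C(1+su)/(w\delta)$ steps. This is $O(\rho)$, because the third term of $\rho$ is at least $1/3$.

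Otherwise, take $z=\log K$, so that $r=1$, and
$$d=k+1=\Big\lfloor\frac{\log(w/(1+s))}{2\log(1/\delta)}\Big\rfloor .$$
A phase uses at most $Cd^2\delta^{-d}(1+s)\log(1/\delta)\le C(1+s)\delta^{-2d}\le Cw$ calls, and so takes $O(1)$ steps. There are $O(1+N/d)=O(1+N\rho)$ phases. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Fix $\kappa$ and take $z=\log^{(r)}K=(1+o(1))L_r$. Eventually RELAY has exactly $r$ stages. A phase uses $O(s\delta^{-k-1}L_r)=o(w)$ calls, so each stage takes one step. All programs are within $dJ=O(N)$ revisions of $\theta_0$. The number of steps is $rJ$, and
$$\frac{rJ}{N}\longrightarrow\frac{r}{d-1/\kappa}\cdot\frac{\log\kappa}{\log(\kappa/2)} .$$
Letting $\kappa\to\infty$ gives $\limsup R^*(w)/N\le r/d$, where $d=rk+1$.

**Levels.** For the lower bound, let $\mathcal T_j$ be the set of nodes whose path from the root visits height $j$. Let $Q_j(t)$ count the calls in $\mathcal T_j$ during the first $t$ steps. Given $H>0$, put $T_j=\min\{t:Q_j(t)>H\}$. These times are nondecreasing in $j$.

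**Lemma 7 (One level).** There is an absolute constant $C_1$ with the following property. Let $j'\le j<N$, and let $T'$ be $T_{j'}$ plus a fixed nonnegative integer. Let $H\le W'\le W$ and $y>0$, let $a_0,\dots,a_g$ be admissible, and put $\psi=\frac\delta s(H+W'\Sigma_g)$. Suppose that $C_1(\psi+a_g\delta)\le q\le1/16$ and $2^Nq^{j/2}\le1$. Then the event
$$T'<\infty,\quad Q_j(T'-1)\le H,\quad Q_j(T'+g-1)\le W',\quad Q_j(T'+g)\le W,\quad Q_{j+1}(T'+g)>yW$$
has probability at most $C(\psi+a_g\delta/y)$.

*Proof.* The *cap* of step $t$ is $H$ for $t<T'$, is $W'$ for $T'\le t<T'+g$, and is $W$ for $t=T'+g$. Let $b_t$ be the reciprocal of the cap if $t\le T'+g$ and $Q_j$ has respected all caps through step $t$. Otherwise let $b_t=0$.

Give each call in $\mathcal T_j$ at step $t$ the weight $b_t$. The total weight is at most $3$. In this proof, $m(v)$ denotes the total weight in the subtree of $v$.

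**Flow through one node.** Let $\mathcal V=\{v:v^-\in\mathcal T_j\setminus\mathcal T_{j+1}\}$. For $v\in\mathcal V$, flipping $X_v$ changes neither $\mathcal T_j$ nor $\mathcal T_{j'}$. Hence $b_t$ is predictable, and it is nonincreasing.

Let $E_v$ be the event that $b_t>0$ and $\Lambda_{t-1}>a_g$ for some $t$. On $E_v$, either $\tau(a_0)$ is a step of weight $1/H$, or some step $T'+i$ of weight $1/W'$, with $i<g$, jumps from at most $a_i$ to above $a_{i+1}$. Let $m^\circ(v)$ be the part of $m(v)$ from steps with $\Lambda_{t-1}\le a_g$. Since $Z\le m(v)$, Lemma 5 and (2) give
$$\delta\,\mathbb P^+(E_v)\le C\psi\,\mathbb E^-m(v),\qquad \mathbb E^+m^\circ(v)\le a_g\,\mathbb E^-m(v). \tag{5}$$
As $m(v)\le m^\circ(v)+3\cdot\mathbf 1_{E_v}$, inequality (4) holds for this flow if $C_1$ is large enough.

**Flow near height $j$.** Define
$$G=\mathbb E\sum_{v\in\mathcal V}m(v)\,q^{(j-h(v^-))/2}.$$
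The depth bound gives $\sum_{v\ne\theta_0} m(v)\le3\cdot2^N$, so $G$ is finite. Group the terms by their parent $p$, whose children carry at most $m(p)$ in total. Each such $p$ either lies in $\mathcal V$ or is a minimal node of $\mathcal T_j$. The minimal nodes have height $j$ and carry total weight at most $3$. For $p\in\mathcal V$,
$$q^{-h(p)/2}\le q^{-h(p^-)/2}\big(q^{-1/2}\mathbf 1\{X_p=1\}+q^{1/2}\big)+1,$$
where the last term covers floor nodes. Using (4), we obtain
$$G\le3+2\sqrt q\,G+3\cdot2^Nq^{j/2},$$
and hence $G\le12$.

**Crossing to the next level.** Let $\mathcal U$ be the set of $v\in\mathcal V$ with $h(v^-)=j$ and $X_v=1$. Its subtrees partition $\mathcal T_{j+1}$. On the event in the lemma, $\sum_{v\in\mathcal U}m(v)>y$. So either $E_v$ occurs for some $v\in\mathcal U$, or $\sum_{v\in\mathcal U}m^\circ(v)>y$. By (5), a union bound and Markov's inequality, these events have probabilities at most $C\psi G$ and $Ca_g\delta G/y$. ∎

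**Lower bound.** Fix a small $\xi>0$ and put
$$u_k=\frac{w\delta^{k+1}}s,\quad H=\frac{\xi s}\delta,\quad \overline W=(r+1)w,\quad q=4C_1\xi,\quad j_0=\Big\lceil\frac{2N}{\log_2(1/q)}\Big\rceil .$$
All statements below hold sufficiently far along the sequence. In particular $H<w$, so $Q_j(T_j+r-1)\le\overline W$ whenever $T_j<\infty$. We claim that, for $j_0\le j\le N-d$,
$$\mathbb P(T_j<\infty,\ T_{j+d}<T_j+r)\le C_{k,r}\,\xi. \tag{6}$$
Write $T=T_j$. Every application of Lemma 7 below has $\psi\le3\xi$, $a_g\delta\to0$ and $a_g\delta/y\le2\xi$. Its hypotheses therefore hold, and it fails with probability at most $C\xi$.

*Case $k=0$.* Apply Lemma 7 with $T'=T$, $g=r-1$, $W'=W=\overline W$, $y=H/\overline W$, and $a_i=\sqrt{L_{r-1-i}}$ for $1\le i\le g$. Then $\Sigma_g=O(1/L_{r-1})$, so $\psi=\xi+o(1)$. Also $a_g\delta/y=O(a_g\delta u_0/\xi)\to0$. Thus $Q_{j+1}(T+r-1)\le H$ except with probability $C\xi$, which proves (6).

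*Case $k\ge1$.* Define $A_0=1$ and, for $1\le i\le r$,
$$x_i=(r+1)\,u_k\,A_{i-1}\,\xi^{-k},\qquad A_i=e^{x_i/\xi}.$$
We have $x_1=o(L_{r-1})$. If $i<r$ and $x_i=o(L_{r-i})$, then both $A_i$ and $u_k$ are $L_{r-i-1}^{o(1)}$, so $x_{i+1}=o(L_{r-i-1})$. Consequently $x_i\delta\to0$ for $i\le r$, and $A_i\delta\to0$ for $i<r$.

We show by induction on $i\le r$ that, outside the failure events of Lemma 7,
$$Q_{j+ik}(T+i-1)\le x_is/\delta,\qquad Q_{j+ik+1}(T+i-1)\le H. \tag{7}$$
Let $t=T+i-1$ and $l=j+(i-1)k$, so that $Q_l(t)\le\overline W$.

First apply Lemma 7 at level $l$, with $W=\overline W$ and $y=A_{i-1}\delta/\xi$.

- For $i=1$, use $g=0$, $T'=t$ and $W'=H$.
- For $i\ge2$, use $g=1$, $T'=t-1$, $W'=x_{i-1}s/\delta$ and $a_1=A_{i-1}$. The cap $W'$ holds by (7) for $i-1$. The cap $Q_l(t-2)\le H$ holds by the definition of $T$ if $i=2$, and by (7) for $i-2$ otherwise.

This gives $Q_{l+1}(t)\le\overline WA_{i-1}\delta/\xi$.

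Next, $Q_{l+1}(t-1)\le H$, by (7) for $i-1$ or by the definition of $T$. We may therefore apply Lemma 7 successively at levels $l+1,\dots,l+k$, with $g=0$, $T'=t$, $W'=H$ and $y=\delta/\xi$. Each time, $W$ is the preceding bound, which is at least $H$. After $k-1$ applications we have
$$Q_{l+k}(t)\le\overline WA_{i-1}(\delta/\xi)^k=x_is/\delta .$$
The last application gives $Q_{l+k+1}(t)\le x_is/\xi\le H$. This proves (7), and the case $i=r$ proves (6).

**Summing over levels.** Suppose that an $R$-step search succeeds with probability at least $2/3$. On success, $T_N\le R+1$. By (6) and Markov's inequality, with probability at least $1/2$ the event in (6) occurs for at most $2C_{k,r}\xi N$ indices $j$. Some outcome has both properties, and for that outcome
$$r\,(N-d-j_0-2C_{k,r}\xi N)\le\sum_{j=j_0}^{N-d}(T_{j+d}-T_j)\le d\,(R+1).$$
Divide by $N$, pass to the limit, and then let $\xi\to0$. This gives $\liminf R^*(w)/N\ge r/d$. Since $d/r=k+1/r$, the theorem follows. ∎

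### A.5 Proof of Corollary 3

For the upper bound, run RELAY with $z=\log^{(r)}K$ and a constant $\kappa$ large enough that eventually $rJ\le N/\alpha$. By Lemma 4, it uses $O_\alpha(Ns\delta^{-k-1}L_r)$ calls.

For the lower bound, suppose that a budget $M=o(Ns\delta^{-k-1}L_r)$ suffices along a subsequence. Choose $w$ such that $M/w=o(N)$ and $L_{r+1}\ll w\delta^{k+1}/s\ll L_r$. Splitting the batches gives a search of width $w$ with at most $N/\alpha+o(N)$ steps. This contradicts Theorem 2 for the pair $(k,r+1)$, because $\alpha>k+1/(r+1)$. ∎
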